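# Monotonicity-preserving first stages that approximate the Borda and Copeland shortlists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage choice procedures whose first stage reduces $m$ alternatives, ranked by $n$ criteria, to a list of finalists. With the usual first stages, raising the winner in some rankings can make it lose. We construct a deterministic, anonymous, polynomial-time first stage that selects exactly $k$ finalists and gives a monotone procedure with *every* monotone second stage. Its finalists are the Borda (or Copeland) top $k$ up to an additive error $O(\sqrt{km})$, on a score scale of length $m$. It uses a fixed order of the alternatives. For the Borda rule with $n\ge2$ and $k\le m/2$, error $o(m)$ is attainable if and only if $k=o(m)$. If the list may be shorter than $k$, and longer in case of ties, the Borda first stage can also be made neutral, with error of the optimal order $k$. For $k=o(m)$, every continuous scoring function can be approximated with error $o(m)$. For fixed $k\ge2$ and unrestricted $n$, the plurality rule cannot.

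## Introduction

When there are too many alternatives for an accurate choice procedure, one first selects finalists by a simple score and applies the accurate procedure to them alone. This is the superposition of choice functions [1]. Shvydun [2, 3] examined about 600 superpositions of standard procedures and found that few normative properties survive. The most troubling loss is that of monotonicity, since an alternative can then be rejected because its evaluations improved.

*Example.* Eleven criteria give the orders $abc$ (3 times), $bac$ (2), $bca$ (2) and $cab$ (4). The Borda counts of $a,b,c$ are 12, 11, 10. The two finalists are $a$ and $b$, and $a$ wins by majority. Now replace both orders $bac$ by $abc$. The counts become 14, 9, 10, the finalists are $a$ and $c$, and $c$ wins.

Instead of testing given pairs of procedures, we ask whether the first stage can be repaired once for all second stages. Can it select nearly the $k$ best alternatives by score, in such a way that every monotone second stage yields a monotone superposition?

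We show that it can for the Borda and Copeland scores and all continuous scoring functions, provided that $k=o(m)$. Monotonicity holds exactly, on every profile and for any number of criteria. Only the scores of the finalists are approximate. Lower bounds show that neither the restriction on $k$ nor continuity can be dropped in general.

We first review earlier work and give the definitions. We then state the results and discuss computational complexity. The proofs are in Appendix 1.

## A survey of the literature

Aizerman and Aleskerov [1] determined which rationality conditions are closed under superposition. For monotonicity the known results are mostly negative. Smith [4] proved that elimination by scoring rules violates it. Fishburn [5] studied further paradoxes of this kind, and Gong et al. [6] extended Smith's theorem to multi-stage committee rules.

The known positive cases are of a different kind. In [3] the Borda and Copeland first stages often give monotone superpositions, but they pass on only the tied winners, so the second stage is a tie-breaker. Horan and Sprumont [7] obtain a form of positive responsiveness for a particular family in which both stages use the majority relation. Lackner and Maly [8] study monotone shortlists for approval ballots, where raising one alternative does not lower another. Elkind, Han and Xia [9] propose to judge a shortlist by the axioms that the final decision satisfies. We know of no earlier first stage for rankings that preserves monotonicity for all second stages and approximates the top $k\ge2$ of the Borda or Copeland score.

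The invariance property used below is Brandt's set-monotonicity [10], applied to the rejected set with all orders reversed. The case where the second stage is a fixed tie-breaking order is considered by Sanver and Zwicker [11].

Our construction borrows two ideas from impartial selection. Ignoring comparisons inside the blocks of a partition goes back to [12, 13]. Discarding the votes of high-scoring agents, using two thresholds, is due to Cembrano et al. [14]. In that literature an agent must be unable to affect its own selection by changing its votes. Here a finalist must be unable to affect the whole selected set while its own score changes too. Scoring survivors only against rejected alternatives also resembles the deferred-acceptance auctions of Milgrom and Segal [15].

## Two-stage procedures and scores

Let $|A|=m$, and let $P=(P_1,\dots,P_n)$ be a profile of linear orders on $A$, with contraction $P_X$ to $X\subseteq A$. A *first stage* $F$ assigns to each profile a non-empty set $F(P)\subseteq A$ of *finalists*. A *second stage* $C$ chooses $C(P_X,X)\subseteq X$, and we assume that it chooses $x$ from $\{x\}$. The superposition is
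$$(C\odot F)(P)=C(P_{F(P)},F(P)).$$

A profile $P'$ is an *improvement of $x$* if it arises from $P$ by moving $x$ up in some orders. A procedure is *monotone* if a chosen alternative remains chosen after any improvement of it. This is Monotonicity condition 1 of [2]. *Anonymous* and *neutral* mean symmetric in the criteria and in the alternatives, respectively.

*Definition 1.* $F$ *preserves monotonicity* if $C\odot F$ is monotone for every monotone $C$.

**Lemma 1.** *$F$ preserves monotonicity if and only if $F(P')$ equals $F(P)$ or $\{x\}$ whenever $P'$ is an improvement of a finalist $x\in F(P)$.*

We call $F$ *rigid* if $F(P')=F(P)$ in all these cases.

We write scores as penalties, so smaller values are better. A *loss array* consists of numbers $\ell_i(x,u)\in[0,1]$, where $x,u\in A$, the index $i$ ranges over a finite set $I$, and $\ell_i(x,x)=0$. The array is computed from the profile. We require that moving $x$ above an adjacent $u$ in one order can only decrease the entries $\ell_i(x,u)$, can only increase the entries $\ell_i(u,x)$, and changes no others. The *row* of $x$ is $\ell(x)=(\ell_i(x,u))_{i,u}$. For a row $r$, put $\|r\|=|I|^{-1}\sum_{i,u}|r_i(u)|$.

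*Definition 2.* Let $0\le\eta\le1$. A penalty $d(x)=g(\ell(x))$ is *$\eta$-regular* if
$$\eta\|r-r'\|\le g(r)-g(r')\le\|r-r'\|\qquad\text{for all } r\ge r' \text{ in } [0,1]^{I\times A}.$$

Table 1 lists 1-regular penalties. In each of them $|I|=1$ and $g$ is the sum of the entries.

**Table 1. Additive penalties**

| Rule | $\ell(x,u)$ for $u\ne x$ |
|---|---|
| Borda | share of the criteria that rank $u$ above $x$ |
| Copeland 1, 2, 3 of [2] | 1 if $u$ beats $x$ by majority, 0 if $x$ beats $u$; a tie counts $\frac12$, 1, 0 respectively |
| Pareto count (used by the $q$-Pareto rule) | 1 if all criteria rank $u$ above $x$, otherwise 0 |

A *scoring function* is a non-decreasing $f:[0,1]\to[0,1]$. Its penalty is
$$d_f(x)=\frac mn\sum_{i=1}^n f\Big(\frac{|\{u:uP_ix\}|}{m}\Big).$$
The plurality rule has $f(0)=0$ and $f=1$ elsewhere. If $f$ is 1-Lipschitz, then $d_f$ is 0-regular. To see this, let $\ell_i(x,u)$ be the indicator of $uP_ix$, and take $g(r)=\frac1n\sum_iG(\sum_ur_i(u))$ with $G(t)=mf(t/m)$.

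*Definition 3.* Fix $1\le k<m$ and a penalty with ordered values $d_{(1)}\le\dots\le d_{(m)}$. A first stage has *error at most $\varepsilon$* if on every profile it selects each $x$ with $d(x)<d_{(k+1)}-\varepsilon$ and no $x$ with $d(x)>d_{(k)}+\varepsilon$.

In particular, such a first stage returns precisely the top $k$ whenever $d_{(k+1)}-d_{(k)}>\varepsilon$.

## A study of first stages that preserve monotonicity

**Theorem 1.** *Let $1\le k<m$, let $n$ be arbitrary, and let $d$ be $\eta$-regular. There is a rigid first stage that always selects exactly $k$ finalists and satisfies*
$$d(x)\le d(z)+\varepsilon\qquad\text{for every finalist } x \text{ and every rejected } z,$$
*where $\varepsilon=170\sqrt{km/\eta}$ if $\eta>0$, and $\varepsilon=171\,k^{1/3}m^{2/3}$ if $\eta=0$. Thus it preserves monotonicity and has error at most $\varepsilon$. It is anonymous for the penalties of Table 1 and for 1-Lipschitz scoring functions.*

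The difficulty is circular. Comparisons between finalists must be ignored, but the finalists are not known until the comparisons have been counted. If a few alternatives are far ahead, we remove their influence gradually, by solving a fixed-point equation. If many are nearly tied, some block of a fixed partition contains $k$ of them, and comparisons inside blocks can be ignored in advance. The main work is to keep the choice of block unchanged while a finalist rises from the nearly tied group to the leading one.

*Note 1.* This first stage is not neutral. Exact size is incompatible with both symmetries in general: on the profile of all $m$ cyclic shifts of one order, an anonymous and neutral first stage selects all of $A$. When the size may vary, both symmetries and a smaller error are available.

**Theorem 2.** *Let $1\le k<m$, and let $d$ be the Borda penalty, the Copeland 1 penalty, or $d_f$ with $f$ 1-Lipschitz. For every $n$ there is an anonymous and neutral first stage that preserves monotonicity and has error at most $17k$. It selects between $1$ and $k$ finalists, unless more than $k$ alternatives tie for the best adjusted penalty (defined in paragraph 1.3).*

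This order of error is optimal, even without any symmetry or size requirement.

**Theorem 3.** *Let $2\le k\le m/2$. For the Borda penalty with $n\ge2$, and for the Copeland 1 penalty with even $n$, every first stage that preserves monotonicity has error at least $k/8-1$.*

Theorems 1 and 3 together give a threshold.

**Corollary 1.** *In the setting of Theorem 3, let $m\to\infty$. Monotonicity-preserving first stages with exactly $k$ finalists and error $o(m)$ exist if and only if $k=o(m)$.*

The next theorem separates the scoring rules for which Smith's paradox can be repaired from those for which it cannot.

**Theorem 4.** *Let $f$ be a scoring function.*

*(a) If $f$ is continuous and $k=o(m)$, there are anonymous rigid first stages with exactly $k$ finalists and error $o(m)$ for $d_f$, uniformly in $n$.*

*(b) If $f$ is discontinuous at a point of $[0,1)$ and $k\ge2$ is fixed, there is $c>0$ with the following property. For every large $m$ there is an $n$ for which every monotonicity-preserving first stage has error at least $cm$.*

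On typical profiles the repair does not change the list at all.

**Corollary 2.** *Fix $k$ and $n\ge3$, and let the orders be independent and uniformly random. With probability tending to 1 as $m\to\infty$, the Borda first stages of Theorems 1 and 2 return exactly the Borda top $k$.*

## Computational complexity of the first stages

**Proposition 1.** *The first stage of Theorem 1 for the penalties of Table 1, and that of Theorem 2 for the Borda and Copeland 1 penalties, can be computed exactly in time polynomial in $m$ and $n$.*

No fixed point has to be computed when $d_{(k+1)}-d_{(k)}$ exceeds the error bound. In that case the Borda first stages need only $O(mn)$ arithmetic operations.

## Conclusion

For the Borda and Copeland rules and for continuous scoring functions, a shortlist of $k=o(m)$ alternatives can be made compatible with every monotone second stage at a vanishing relative cost in score. For the plurality rule with fixed $k\ge2$ and unrestricted $n$, the cost does not vanish.

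The constants have not been optimized. With $\eta=1$, the bound of Theorem 1 is informative only for $m>28900k$, so it should be read asymptotically. For the Borda rule with exactly $k$ finalists, the best possible error has order between $k$ and $\sqrt{km}$. We leave its exact order open.

## Appendix 1. Proofs

### 1.1 Proof of Lemma 1

Suppose the condition holds, $x\in(C\odot F)(P)$, and $P'$ improves $x$. If $F(P')=F(P)$, then $x$ is still chosen because $C$ is monotone. If $F(P')=\{x\}$, it is chosen as the only finalist.

Suppose the condition fails. Then $F(P')$ differs from $F(P)$ and contains some $y\ne x$. Take a second stage that ignores the profile, chooses only $x$ from $F(P)$, and chooses only $y$ from $F(P')$. It is monotone and the superposition is not. ∎

It is enough to check the condition for a single swap of adjacent alternatives, since any improvement is a sequence of such swaps.

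### 1.2 Weights and moves

Our constructions are defined on all loss arrays, whether or not they come from profiles. A *move in favour of $x$* decreases one entry $\ell_i(x,u)$ or increases one entry $\ell_i(u,x)$, where $u\ne x$. Its *size* $\delta\le1$ is the change in that entry divided by $|I|$. An improvement of $x$ is a sequence of moves in favour of $x$. Primes denote quantities after a change.

For $w\in[0,1]^A$, let $d(x|w)$ be the value of $g$ on the row $(w(u)\ell_i(x,u))_{i,u}$. By Definition 2, $d(x|w)$ is non-decreasing in $w$ and in the array, and
$$|d(x|w)-d(x|\tilde w)|\le\|w-\tilde w\|_1.\tag{1}$$
A move of size $\delta$ on the entry $\ell_i(x,u)$ changes $d(x|w)$ by an amount between $\eta\delta w(u)$ and $\delta w(u)$. It does not change $d(y|w)$ for $y\ne x$.

Put $\rho(t)=\min\{1,\max\{0,t\}\}$.

### 1.3 Leaders

Let $B\subset A$ and $1\le K<|A\setminus B|$. For $s\in\mathbb R^{A\setminus B}$, let $t(s)$ be its $(K+1)$-th smallest coordinate. Define $w_s=0$ on $B$, and
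$$w_s(u)=\rho\Big(1+\frac{s(u)-t(s)}{16K}\Big)\qquad(u\notin B).$$

**Lemma 2.** *The system $s(u)=d(u|w_s)$, $u\notin B$, has a unique solution, called the adjusted penalty. It satisfies*
$$d(u)-|B|-K\le s(u)\le d(u).$$
*The set of leaders $Z=\{u\notin B:s(u)\le t(s)-16K\}$ has at most $K$ elements. It is unchanged by any move in favour of a member of $B\cup Z$.*

*Proof.* Outside $B$, at most $K$ coordinates of $w_s$ are below 1. Since $t$ is 1-Lipschitz in the maximum norm,
$$\|w_s-w_{\tilde s}\|_1\le 2K\cdot\frac{2\|s-\tilde s\|_\infty}{16K}=\tfrac14\|s-\tilde s\|_\infty .$$
By (1), the map $s\mapsto d(\cdot|w_s)$ is a contraction with factor $1/4$. This gives a unique solution, and (1) gives its bounds.

Let $x\in B\cup Z$, so that $w_s(x)=0$. A move in favour of $x$ leaves $d(u|w_s)$ unchanged for $u\ne x$ and does not increase $d(x|w_s)$. If $x\in B$, the same $s$ remains a solution. If $x\in Z$, lowering $s(x)$ to $d'(x|w_s)$ changes neither $t(s)$ nor $w_s$, and so gives the new solution. In both cases $Z$ is unchanged. ∎

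### 1.4 Proof of Theorem 1

Assume first that $\eta>0$, and put $\sigma=\sqrt{km/\eta}$. Penalties differ by at most $m$, so if $170\sigma\ge m$ any constant $k$-set will do. We may therefore assume $170\sigma<m$, which gives $\sigma>170k/\eta$.

***Step 1. Blocks.*** Put
$$\nu=\Big\lceil\frac{\sigma}{\sqrt6\,k}\Big\rceil,\qquad h=\lceil m/\nu\rceil,\qquad K=6k\nu,\qquad D=4(K+h/\eta).$$
Then $K+h/\eta\le2\sqrt6\,\sigma+7k/\eta<5\sigma$. Hence
$$28\le D<20\sigma,\qquad h+K\le D/4<m,\qquad D\ge4h/\eta .$$
Fix an order of $A$ and an ordered partition of $A$ into $\nu$ blocks, each of size between $k$ and $h$.

Replace $\ell_i(x,u)$ by 0 whenever $x$ and $u$ lie in the same block. This lowers each penalty by at most $h$. Until the end of Step 6, $d$ refers to the modified array. Only moves on entries between different blocks now matter.

***Step 2. The choice of a block.*** For a block $B$ and $\theta\in\mathbb R$, define a map $T=T_{B,\theta}$ of $[0,1]^A$ into itself by $T(w)=0$ on $B$ and
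$$T(w)(u)=\rho\Big(3+\frac{d(u|w)-\theta}{D}\Big)\qquad(u\notin B).$$
This map is order-preserving. By Tarski's theorem [16] it has a greatest fixed point $w=w_{B,\theta}$, which dominates every $\tilde w$ with $T(\tilde w)\ge\tilde w$. Define $v=v_{B,\theta}$ by $v=0$ on $B$ and
$$v(u)=\rho\Big(5+\frac{d(u|w)-\theta}{D}\Big)\qquad(u\notin B),$$
so that $v\ge w$. Finally put
$$V_B(\theta)=\sum_{y\in B}\rho\Big(\frac{\theta-d(y|v)}{6D}\Big),\qquad \theta_B=\inf\{\theta:V_B(\theta)\ge k\}.$$
Let $B^*$ be the first block with the smallest $\theta_B$, and write $\theta^*=\theta_{B^*}$.

The vectors $w$ and $v$ are non-increasing in $\theta$ and non-decreasing in the array. So $V_B$ is non-decreasing in $\theta$ and non-increasing in the array.

***Step 3. Estimates.*** Put
$$U_B(\theta)=\sum_{y\in B}\rho\Big(\frac{\theta-d(y)}{6D}\Big).$$
Let $\tau$ be the least $\theta$ with $\max_BU_B(\theta)=k$, and let $R=\{u:d(u)\le\tau-D\}$. Each member of $R$ contributes at least $1/6$ to the sum $U_B(\tau)\le k$ of its block. Therefore $|R|\le K$.

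In Lemmas 3–5, $\tau$ and $R$ are those of the array before the move.

**Lemma 3.** *Let $\theta\le\tau+2$. Both before and after one move, $w_{B,\theta}$ is the only fixed point of $T_{B,\theta}$ that equals 1 outside $B\cup R$. If the array undergoes a move of size $\delta\ge0$ and $\theta$ changes by $\xi\ge0$ within this range, then*
$$\|v-v'\|_1\le\xi+2\delta/D.$$

*Proof.* Let $w_0$ be the indicator of $A\setminus(B\cup R)$. For $u\notin B\cup R$, the weighted penalty at $w_0$ in either array exceeds $\tau-D-D/4-1\ge\theta-2D$. Thus $T(w_0)\ge w_0$, and so $w_{B,\theta}\ge w_0$.

Take any fixed points $w,w'$ for the two sets of data that equal 1 outside $B\cup R$, and put $E=\|w-w'\|_1$. They differ in at most $K$ coordinates, and so do the corresponding $v,v'$. By (1), both $E$ and $\|v-v'\|_1$ are at most
$$\frac{KE+K\xi+\delta}{D}\le\frac E4+\frac\xi4+\frac\delta D .$$
Hence both are at most $\xi/3+4\delta/(3D)$. The case $\xi=\delta=0$ gives uniqueness. ∎

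For $\theta\le\tau+2$ we draw two conclusions. First, weighting by $w$ or $v$ lowers any penalty by at most $h+K\le D/4$. Second, in either array $V_B$ is continuous, with
$$0\le V_B(\theta)-V_B(\theta-\xi)\le\frac{2h\xi}{6D}\qquad(\xi\ge0).\tag{2}$$

The first conclusion gives $U_B(\theta)\le V_B(\theta)\le U_B(\theta+D/4)$, and hence
$$\tau-D/4\le\theta^*\le\tau .$$
After a move we have $V'_B(\theta)\le U_B(\theta+D/4+1)$, so $\theta'_B\ge\tau-D/4-1$. Put
$$J=[\tau-D/3,\ \tau].$$
Then $[\theta^*-1,\theta^*]\subset J$, and all $\theta_B$ and $\theta'_B$ exceed the left end of $J$. Whenever one of these infima lies in $J$, it is attained.

***Step 4. Moves that do not change the block.***

**Lemma 4.** *A move in favour of $y\in B^*$ does not change $B^*$.*

*Proof.* Suppose an entry $\ell_i(u,y)$ increases. Then $V_{B^*}$ is unchanged, because its weights vanish on $B^*$. The other functions $V_B$ do not increase, so $B^*$ is still chosen.

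Now suppose an entry $\ell_i(y,u)$ with $u\notin B^*$ decreases, by a move of size $\delta$. No $\theta_B$ increases, and the vectors $w,v$ of the block $B^*$ are unchanged. It suffices to prove
$$\theta_B-\theta'_B\le\theta^*-\theta'_{B^*}\tag{3}$$
for each $B\ne B^*$ with $\theta'_B\le\theta^*$. Fix such a $B$, put $\vartheta=\theta'_B\in J$, and let $w,v$ be the vectors for $(B,\vartheta)$ before the move.

*Case 1: $w(u)=0$, or $d(y|w)\ge\vartheta-2D+1$, or $d(y|w)\le\vartheta-5D$.* The move changes neither $T(w)$ nor the vector $v$ computed from $w$. By the uniqueness in Lemma 3, $V_B(\vartheta)=V'_B(\vartheta)\ge k$. So the left side of (3) is zero.

*Case 2: none of these holds.* From $w(u)>0$ we get $d(u|w)>\vartheta-3D$. Thus
$$d(u)>\tau-\tfrac{10}3D,\qquad \tau-\tfrac{16}3D<d(y)<\tau-\tfrac74D+1 .$$
Let $w^*,v^*$ be the vectors of $B^*$ at any $\theta\in J$. Then $d(u|w^*)\ge d(u)-D/4>\theta-4D$, so $v^*(u)=1$. Moreover,
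$$0<\theta-d(y|v^*)<\tfrac{67}{12}D\le6D-1 .$$
The move therefore lowers $d(y|v^*)$ by an amount between $\eta\delta$ and 1, and the term of $y$ stays in the linear part of $\rho$. Hence
$$V'_{B^*}(\theta)\ge V_{B^*}(\theta)+\frac{\eta\delta}{6D}\qquad(\theta\in J).$$
Take $\theta=\theta^*-\eta\delta/(2h)$. By (2), $V'_{B^*}(\theta)\ge k$. So the right side of (3) is at least $\eta\delta/(2h)$.

The rows of the members of $B$ have not changed. By Lemma 3 and (1), the move lowers their weighted penalties at $\vartheta$ by at most $2\delta/D$. Since $v_{B,\theta}$ is non-increasing in $\theta$,
$$V_B(\vartheta+2\delta/D)\ge V'_B(\vartheta)\ge k .$$
So the left side of (3) is at most $2\delta/D\le\eta\delta/(2h)$. ∎

**Lemma 5.** *A move in favour of an alternative $x$ with $d(x)\le\tau-7D$ does not change $B^*$.*

*Proof.* Take any block $B$ and $\theta\in J$. Before and after the move, every weighted penalty of $x$ is at most $\theta-6D$. Hence $w(x)=v(x)=0$, and if $x\in B$ then its term in $V_B(\theta)$ equals 1. The penalties of the other alternatives at $w$ and at $v$ are unchanged. So $w$ is still a fixed point, and Lemma 3 gives $V'_B=V_B$ on $J$. By Step 3, these values determine $B^*$. ∎

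***Step 5. The finalists.*** Apply Lemma 2 with $B^*$ and $K$, obtaining the adjusted penalty $s$ and the set of leaders $Z$. Let $w^\circ$ be the indicator of $A\setminus(B^*\cup Z)$, and put
$$p(x)=\begin{cases}d(x|w^\circ),&x\in B^*,\\ d(x|w^\circ)+8D,&x\in Z.\end{cases}$$
The finalists are the $k$ members of $B^*\cup Z$ with the smallest $p$. Ties are broken by the fixed order. Weighting by $w^\circ$ also lowers penalties by at most $D/4$.

Since $V_{B^*}(\theta^*)\ge k$, at least $k$ terms of this sum are positive. The corresponding members $y$ satisfy $p(y)\le d(y)<\tau+D/4$. Hence every finalist $x$ has $p(x)<\tau+D/4$, and so
$$d(x)<\tau+D/2,\qquad\text{and}\qquad d(x)<\tau-7D\ \text{ if } x\in Z.\tag{4}$$

Consider a move in favour of a finalist $x$. By (4) and Lemmas 4 and 5, it does not change $B^*$. By Lemma 2, it does not change $Z$. Since $w^\circ(x)=0$, it leaves $p$ unchanged at every other alternative, and it does not increase $p(x)$. So the set of finalists is unchanged, and the first stage is rigid.

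***Step 6. The error.*** Let $x$ be a finalist and $z$ a rejected alternative. If $z\in B^*\cup Z$, then
$$d(x)\le p(x)+D/4\le p(z)+D/4\le d(z)+33D/4 .$$

Suppose $z\notin B^*\cup Z$. Every $u\notin B^*\cup R$ has $s(u)>\tau-5D/4$, and $|R|\le K$. Thus $t(s)>\tau-5D/4$, and
$$d(z)\ge s(z)>t(s)-16K>\tau-21D/4 .$$
By (4), $d(x)<d(z)+23D/4$.

Restoring the entries inside blocks adds at most $h\le D/4$. The total is at most $34D/4<170\sigma$. As there are exactly $k$ finalists, this pairwise bound implies both requirements of Definition 3.

***Step 7. The case $\eta=0$, and anonymity.*** Normalize $g(0)=0$ and put $\lambda=(k/m)^{1/3}$. The function $\tilde g(r)=(1-\lambda)g(r)+\lambda\|r\|$ defines a $\lambda$-regular penalty, and $0\le\tilde g-g\le\lambda m$. Applying the construction to it gives the bound
$$170\sqrt{km/\lambda}+\lambda m=171\,k^{1/3}m^{2/3}.$$

The profile enters the construction only through weighted penalties. In the listed examples these are symmetric in the criteria, which gives anonymity. ∎

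### 1.5 Proof of Theorem 2

Apply Lemma 2 with $B=\emptyset$ and $K=k$. Let $F=Z$ if $Z\ne\emptyset$, and otherwise let $F$ be the set of minimizers of $s$. This rule is anonymous and neutral, and it has the stated size.

If $d(x)<d_{(k+1)}-17k$, then $s(x)<t(s)-16k$, so $x$ is selected. Every finalist has $s(x)\le s_{(k)}\le d_{(k)}$, and hence $d(x)\le d_{(k)}+k$. So the error is at most $17k$.

Now let a finalist $x$ move above an adjacent $u$ in one order. If $Z\ne\emptyset$, Lemma 2 shows that $F$ is unchanged. Suppose $Z=\emptyset$. Then $x$ minimizes $s$, so $w=w_s$ satisfies $w(x)\le w(u)$. Put
$$\alpha=d(x|w)-d'(x|w),\qquad\beta=d'(u|w)-d(u|w).$$
We claim that $0\le\beta\le\alpha$. For Borda and Copeland 1, $\alpha=\delta w(u)$ and $\beta=\delta w(x)$ with the same $\delta\ge0$. For $d_f$, let $r$ be the total weight above the swapped pair in that order. Then $n\alpha=G(r+w(u))-G(r)$ and $n\beta=G(r+w(x))-G(r)$. The claim follows in both cases.

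For $0\le\lambda\le1$, consider the weighted penalties $(1-\lambda)d(\cdot|\cdot)+\lambda d'(\cdot|\cdot)$. They satisfy (1), so the contraction of Lemma 2 has a fixed point $s_\lambda$ that is continuous in $\lambda$. Let $Z_\lambda$ be its set of leaders. Write
$$s_\lambda-s_0=\lambda e+\varphi,$$
where $e(x)=-\alpha$, $e(u)=\beta$, and $e=0$ elsewhere. The contraction estimate gives $\|\varphi\|_\infty\le\frac14\|s_\lambda-s_0\|_\infty$, and hence $\|\varphi\|_\infty\le\lambda\alpha/3$.

If $\alpha=0$, then $s_1=s_0$ and $F$ is unchanged. If $\alpha>0$, the estimate shows that $x$ is the unique minimizer of $s_\lambda$ for every $\lambda>0$. When $Z_1=\emptyset$, this gives $F(P')=\{x\}$.

Otherwise take the least $\lambda$ with $Z_\lambda\ne\emptyset$. It is positive, and by continuity $\min s_\lambda=t(s_\lambda)-16k$. Thus $Z_\lambda=\{x\}$, and $x$ has weight 0. With the weights held fixed, passing from $\lambda$ to 1 can only lower the penalty of $x$ and changes no other. As in Lemma 2, this gives $Z_1=\{x\}$.

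In every case $F(P')$ is $F(P)$ or $\{x\}$, and Lemma 1 applies. ∎

### 1.6 Proof of Theorem 3

Suppose $F$ preserves monotonicity and has error at most $\varepsilon<k/8-1$. Split $A$ into $x_1,\dots,x_{k-1},y,z$ and sets $R_1,R_2$ with $|R_1|=t=\lfloor k/4\rfloor$. Put $b=\lceil n/2\rceil/n\in[\frac12,\frac23]$ and consider the following profile.

| Share of criteria | Order, from best to worst |
|---|---|
| $1-b$ | $z,\ y,\ x_1,\dots,x_{k-1},\ R_1,\ R_2$ |
| $b$ | $y,\ x_{k-1},\dots,x_1,\ R_1,\ z,\ R_2$ |

The Borda penalties of $y$ and of all $x_j$ are at most $bk+\frac12$. Also $d(z)=b(k+t)\le5k/6$, and all other penalties are at least $k$. Since $bt-\frac12\ge(k-7)/8>\varepsilon$, the alternative $z$ is rejected.

Move $x_1,\dots,x_{k-1}$ in turn above $y$ in all orders of the first type. Then move $x_{k-1},\dots,x_1$ in turn above $y$ in all orders of the second type. Throughout, $d_{(k+1)}\ge d(z)>d(x_j)+\varepsilon$, so every step improves a finalist. By Lemma 1, $z$ remains rejected.

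At the end $d(y)\ge k-1$. Hence $d_{(k+1)}\ge k-1>d(z)+\varepsilon$, and $z$ must be selected. This is a contradiction.

For even $n$ we have $b=\frac12$. The Copeland 1 and Borda penalties then agree on all the profiles used. ∎

### 1.7 Proof of Theorem 4

(a) Given $\beta>0$, approximate $f$ uniformly within $\beta$ by an $L$-Lipschitz scoring function $\tilde f$, where $L\ge1$. Apply Theorem 1 to $\tilde f/L$. The error for $d_f$ is at most $171Lk^{1/3}m^{2/3}+2\beta m$. Since $k=o(m)$ and $\beta$ is arbitrary, the claim follows.

(b) Let $f$ have a jump of size $2\gamma>0$ at $t_0<1$. Number the positions $0,\dots,m-1$ from the top, and put $a_j=f(j/m)$. For large $m$, some $j\le t_0m$ satisfies $a_{j+1}-a_j\ge\gamma$. The mean $\bar a$ of $a_1,\dots,a_{m-1}$ then satisfies $\bar a-a_0\ge\gamma(1-t_0)/2$. Fix an integer $W$, independent of $m$, with $W(\bar a-a_0)\ge5$.

A *group* consists of $(m-1)!$ orders in which one or two positions are prescribed and all arrangements of the other alternatives occur equally often. Take a set $X$ of $k-1$ alternatives, some $x\in X$, and distinct $y,z\notin X$. Form a profile from the following $\Gamma=4+2kW$ groups:

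- two groups with $y,x$ in positions $j,j+1$;
- one group with $z,x$ and one with $x,z$ in those positions;
- $2W$ groups with $u$ on top, for each $u\in X$;
- $W$ groups with $y$ on top and $W$ groups with $z$ on top.

Measure penalties in units of $m/\Gamma$. The first four groups contribute between 0 and 4 to each penalty. Each remaining group gives its top alternative an advantage of $\bar a-a_0$ over all others. So all of $X$ is ahead of $y$ and $z$ by at least 1, and these two are ahead of the rest by at least 1. Also $d_f(z)-d_f(y)=a_{j+1}-a_j\ge\gamma$.

Move $x$ above $y$ in the first two groups. This reverses the last difference and keeps the other separations. A first stage with error below $\gamma m/\Gamma$ must therefore select $X\cup\{y\}$ before this improvement of $x$ and $X\cup\{z\}$ after it. By Lemma 1, it does not preserve monotonicity. So $c=\gamma/\Gamma$ works. ∎

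### 1.8 Proof of Corollary 2

Put $M=m^{1-1/n}$ and $\varepsilon=170\sqrt{km}$. Since $n\ge3$, we have $\varepsilon=o(M)$. Fix a large $L$.

Count the alternatives that lie in the top $\lceil LM\rceil$ positions of every order. This count has mean at least $L^n$. Its variance is at most its mean, because the indicators are negatively correlated. By Chebyshev's inequality, $d_{(k+1)}\le LM$ with probability $1-O(L^{-n})$.

If two alternatives have penalties at most $LM$, then all $2n$ of their positions are at most $nLM$. If their penalties also differ by at most $\varepsilon$, then fixing $2n-1$ of these positions leaves at most $2n\varepsilon+1$ values for the last. The probability that such a pair exists is therefore at most
$$m^2\,\frac{(nLM+1)^{2n-1}(2n\varepsilon+1)}{(m(m-1))^n}=O(\varepsilon/M)\to0 .$$
Letting $L\to\infty$ shows that $d_{(k+1)}-d_{(k)}>\varepsilon\ge17k$ with probability tending to 1. In that event both first stages return the top $k$. ∎

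### 1.9 Proof of Proposition 1

For these penalties $d(x|w)$ is linear in $w$ with rational coefficients. The map of Lemma 2 is then a piecewise linear contraction with factor $1/4$. So is $T_{B,\theta}$, for rational $\theta\le\tau$, on the vectors equal to 1 outside $B\cup R$.

Each fixed point solves a non-singular linear system of polynomial size, so it has polynomial bit length. It can be found by iterating to exponential accuracy and rounding by continued fractions [17].

The number $\tau$ is found by scanning the breakpoints of the functions $U_B$. Only blocks with $V_B(\tau)\ge k$ can be chosen. For such a block, $\theta_B$ is the minimum of $\theta$ over a finite union of polyhedra in the variables $(\theta,w,v)$, one for each choice of linear pieces. Each polyhedron has a description of polynomial size, so $\theta_B$ has polynomial bit length. Bisection and the same rounding find it exactly. The remaining operations are sums and sorting. ∎

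## References

1. Aizerman M., Aleskerov F. Theory of Choice. North-Holland, 1995.
2. Shvydun S. Normative properties of multi-criteria choice procedures and their superpositions: I. arXiv:1611.00524, 2016.
3. Shvydun S. Normative properties of multi-criteria choice procedures and their superpositions: II. arXiv:1611.00521, 2016.
4. Smith J.H. Aggregation of preferences with variable electorate // Econometrica. 1973. Vol. 41. P. 1027–1041.
5. Fishburn P.C. Monotonicity paradoxes in the theory of elections // Discrete Applied Mathematics. 1982. Vol. 4. P. 119–134.
6. Gong S., Huang L., Huang S., Wang Y., Wang Z., Xiao T., Yan X., Yang C. A unified framework of multi-stage multi-winner voting: an axiomatic exploration. arXiv:2402.02673, 2024.
7. Horan S., Sprumont Y. Two-stage majoritarian choice // Theoretical Economics. 2022. Vol. 17. P. 521–537.
8. Lackner M., Maly J. Approval-based shortlisting // Social Choice and Welfare. 2025. Vol. 64. P. 97–142.
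9. Elkind E., Han Q., Xia L. Shortlisting: a principled approach. arXiv:2601.21277, 2026.
10. Brandt F. Set-monotonicity implies Kelly-strategyproofness // Social Choice and Welfare. 2015. Vol. 45. P. 793–804.
11. Sanver M.R., Zwicker W.S. Monotonicity properties and their adaptation to irresolute social choice rules // Social Choice and Welfare. 2012. Vol. 39. P. 371–398.
12. Alon N., Fischer F., Procaccia A.D., Tennenholtz M. Sum of us: strategyproof selection from the selectors. Proceedings of TARK, 2011. arXiv:0910.4699.
13. Holzman R., Moulin H. Impartial nominations for a prize // Econometrica. 2013. Vol. 81. P. 173–196.
14. Cembrano J., Fischer F., Hannon D., Klimm M. Impartial selection with additive guarantees via iterated deletion. arXiv:2205.08979, 2022.
15. Milgrom P., Segal I. Clock auctions and radio spectrum reallocation // Journal of Political Economy. 2020. Vol. 128. P. 1–31.
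16. Tarski A. A lattice-theoretical fixpoint theorem and its applications // Pacific Journal of Mathematics. 1955. Vol. 5. P. 285–309.
17. Schrijver A. Theory of Linear and Integer Programming. Wiley, 1986.
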